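\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dkl}{\mathrm{D}_\mathrm{KL}}
\newcommand{\pimm}{\pi_\mathrm{mm}}
\newcommand{\loss}{\mathcal{L}}

\title{Keep One State -- A Short Convergence Proof for Mix \& Match}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence guarantee for Mix \& Match (M\&M): a sufficiently large softmax student, fitted on trajectories from a fixed teacher--student mixture, converges to the teacher. The key step is to bound the error at one state by the training loss itself. The original argument goes through a second, deduplicated fitting problem and a limit of sets. Ours needs neither, and its only analytic tool is $\log u\le u-1$. The same bound yields three further results: (1) a sharp estimate of the probability that a state has been learned after $n$ trajectories; (2) convergence when optimisation is stopped early; (3) convergence on the teacher's states when the mixture changes during training.
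\end{abstract}

\section{Introduction}

A reinforcement learning agent that is hard to train from scratch can often be helped by a simpler one. In the M\&M framework of \citet{mm}, a teacher $\pi_1$ and a student $\pi_2$ act through a mixture policy, while a Kullback--Leibler (KL) loss pulls the student towards the teacher. The theoretical result of that paper (Remark 1, restated in its appendix as Proposition 1) says that this transfer succeeds. With enough capacity and a globally convergent optimiser, the student converges to the teacher as the number $N$ of trajectories grows.

The original proof forms the set of distinct observed states and argues that it tends to the state space. It then transfers optimality from the actual data, which contain repetitions, to this set, and deduces that the error on the set vanishes. Finally it combines the two limits and applies the equality case of the KL divergence.

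In this paper we work with one state and one loss. The original proof is already brief, so the saving is modest. The two facts beneath it are also the ones we use: softmax policies explore, and a large network fits its data. Our contribution is to replace the steps connecting these facts by a single inequality, which we prove in full.

\subsection*{Keeping one state: An overview}

Fix a state $x$, and let $f_N(x)$ be the fraction of trajectories that contain it. The loss $\loss_N$ is a sum of non-negative terms. Discarding those of the other states gives, for mixing coefficient $\alpha$,
\[
(1-\alpha)\,f_N(x)\sum_a\Big(\sqrt{\pi_1(a|x)}-\sqrt{\pi_2(a|x)}\Big)^2\le\loss_N .
\]
The optimiser sends the right-hand side to zero, and $f_N(x)$ is positive from the first visit to $x$ onwards. Hence the student converges at $x$.

Repetitions only strengthen this inequality, so there is no reason to remove them. It bounds the action probabilities directly, so no separate argument is needed to pass from a vanishing divergence to convergence of policies.

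\section{Related work}

Distillation \citep{hinton} was applied to policies by \citet{rusu} and \citet{parisotto}. Collecting data with a mixture of expert and learner, and refitting on all of it, is the basis of DAgger \citep{ross}, whose guarantees come from no-regret learning.

The closest work is the proof of \citet{mm}, which is the only earlier proof of this statement that we know. \citet[Proposition 1]{dpd} prove a related result for tabular students that follow expected on-policy updates in a finite environment. They compare the update with the gradient of a second loss, taken under the teacher.

Statistical treatments of imitation ask for rates. For a deterministic expert, \citet{rajaraman} consider learners that by definition agree with it on the observed states, and bound the mass of the unobserved ones. Our computation of the probability of missing a state is the elementary step behind such missing mass bounds. \citet{foster} analyse log-loss behaviour cloning through the Hellinger distance, and \citet{liu} give minimax bounds for reverse-KL distillation over finite policy classes. These works bound errors averaged over trajectories, in terms of the size of the state space or of the policy class.

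Our ingredients are classical. In particular, the comparison between KL and Hellinger distance and its one-line proof can be found in \citet[Lemma 2.4]{tsybakov}. We claim only the shorter route to the M\&M guarantee.

\section{Method details}

Consider an episodic environment with a finite action set $\mathcal A$ and a measurable state space $\mathcal S$ in which single states are measurable. For recurrent policies, take the state to be the observed history. The teacher $\pi_1$ is any fixed policy, and may give some actions probability zero. The student $\pi_2(\cdot|\cdot,\theta)$ has a softmax output.

Fix $\alpha\in(0,1)$, and let $\pi_2^0$ be the student used to collect data. Finite trajectories $s^1,s^2,\dots$ are drawn independently under
\[
\pimm=(1-\alpha)\pi_1+\alpha\pi_2^0 .
\]
Writing $d_x(\theta)=\dkl(\pi_1(\cdot|x)\,\|\,\pi_2(\cdot|x,\theta))$, the M\&M loss on the first $N$ of them is
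\begin{equation}\label{eq:loss}
\loss_N(\theta)=\frac{1-\alpha}{N}\sum_{i=1}^N\sum_{t=1}^{|s^i|}d_{s^i_t}(\theta).
\end{equation}
Let $\theta_{N,k}$ be the $k$th iterate of the optimiser on these data. \citet{mm} state two hypotheses in words, which we spell out as follows.
\begin{itemize}
\item[(A)] \emph{The network is big enough.} It can approximate $\pi_1$ arbitrarily well on the finitely many states in the data. Its size may be fixed or may grow with $N$.
\item[(B)] \emph{The optimiser is globally convergent.} For each $N$, the cross entropy
\[
-\sum_{i\le N}\sum_{t}\sum_a\pi_1(a|s^i_t)\log\pi_2(a|s^i_t,\theta)
\]
tends to its infimum along $\theta=\theta_{N,k}$ as $k\to\infty$.
\end{itemize}
We do not require the infimum to be attained or the parameters to converge. Appendix~\ref{app:net} gives a network satisfying (A).

\subsection{Policy mixing}

For $\mathbf a\in\mathcal A^m$, let $\mathbb E_{\mathbf a}$ denote expectation when the actions $a_1,\dots,a_m$ are played regardless of the states. By the definition of the trajectory law, every policy $\pi$ satisfies
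\begin{equation}\label{eq:path}
\mathbb P_\pi(s_{m+1}=x)=\sum_{\mathbf a\in\mathcal A^m}\mathbb E_{\mathbf a}\Big[\mathbf 1\{s_{m+1}=x\}\prod_{j=1}^m\pi(a_j|s_j)\Big],
\end{equation}
where episodes that end earlier contribute zero. Call $x$ \emph{reachable} if some finite, possibly empty, action sequence leads to it with positive probability. Let $\rho(x)$ be the probability that a trajectory of $\pimm$ contains $x$, and let $f_N(x)$ be the fraction of $s^1,\dots,s^N$ that do.

By Eq.~\eqref{eq:path}, an unreachable state is visited with probability zero under every policy. The original proof asserts that the observed states exhaust $\mathcal S$, so it implicitly takes every state to be reachable. In that setting the conclusion below holds on all of $\mathcal S$, and is the full M\&M guarantee. At unreachable states the guarantee can fail (Section~\ref{sec:examples}).

\subsection{Knowledge transfer}

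\begin{proposition}\label{prop:main}
Assume (A) and (B). Almost surely, for every reachable $x$ and all sufficiently large $N$ (depending on $x$),
\begin{equation}\label{eq:conv}
\lim_{k\to\infty}\pi_2(\cdot|x,\theta_{N,k})=\pi_1(\cdot|x).
\end{equation}
More precisely, each reachable $x$ has $\rho(x)>0$, and with probability at least $1-(1-\rho(x))^n$, Eq.~\eqref{eq:conv} holds for all $N\ge n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}, which also proves the remarks below.
\end{proof}

Thus the limit in $N$ is the limit of an eventually constant sequence. The limit in $k$ can be dispensed with, as the optimiser may be stopped at any tolerance that tends to zero.

\begin{remark}\label{rem:early}
Almost surely, every sequence $\theta_N$ with $\loss_N(\theta_N)\to0$ satisfies $\pi_2(\cdot|x,\theta_N)\to\pi_1(\cdot|x)$ at every reachable $x$.
\end{remark}

\subsection{Changing the mixture through training}

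In applications, both $\alpha$ and the acting student change over time. The argument still applies if all trajectories are stored.

\begin{remark}\label{rem:adaptive}
Suppose that before each episode the acting student and a coefficient $\alpha\in[0,\bar\alpha]$ are chosen using the past, where $\bar\alpha<1$ is fixed. Assume (A) and (B), and let $x$ be a state that $\pi_1$ visits with positive probability. Then almost surely Eq.~\eqref{eq:conv} holds for all sufficiently large $N$.
\end{remark}

\section{Examples}\label{sec:examples}

We use three small problems to mark the scope of Proposition~\ref{prop:main}. None of them is needed for its proof.

\subsection{Unvisited states}

Let the student be a table of logits. At step $k$, let the optimiser set the row of each observed state $y$ to $\log(\pi_1(\cdot|y)+1/k)$ and leave the other rows alone. Both hypotheses hold. If the initial student is wrong at $x$, it stays wrong until $x$ is observed. The probability bound in Proposition~\ref{prop:main} is therefore attained, and an unreachable $x$ is almost surely never learned.

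\subsection{Limited capacity}

Let each episode consist of one state, which is $x$ with probability $2/3$ and $y$ otherwise. The teacher plays action 1 in $x$ and action 2 in $y$, while the student ignores its input. Once both states have appeared, the minimiser of Eq.~\eqref{eq:loss} plays action 1 with probability $f_N(x)\to2/3$. So (A) cannot be dropped.

On the deduplicated data $\{x,y\}$, the minimiser plays action 1 with probability $1/2$. The transfer of optimality in the original proof thus needs (A) as well. Under (A) it can be justified by bounding each term by the whole loss. That bound already gives the conclusion, which is why we can omit the transfer.

\subsection{Continuous state spaces}

Let each episode consist of one uniform point of $[0,1]$, so that no single state is reachable. Let the teacher be uniform on two actions, and let $X_N$ be the set of observed points. The function
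\[
g_N(x)=\min\{1,\,N^3\operatorname{dist}(x,X_N)\}
\]
is piecewise linear, so a ReLU network of size growing with $N$ can output the logits $(g_N,0)$. These have zero loss, and a globally convergent optimiser may return them. Yet $\mathbb P(g_N(x)<1)\le2/N^2$ for each fixed $x$. By the Borel--Cantelli lemma, the logits at $x$ are almost surely $(1,0)$ for all large $N$. Some further hypothesis is therefore needed in this setting, and a Lipschitz bound suffices.

\begin{remark}\label{rem:lip}
Assume (A) and (B). Let $\mathcal S$ be a metric space on which the teacher and all iterates are $C$-Lipschitz, for a single constant $C$. If each ball around $x$ is reached with positive probability by some action sequence, then almost surely
\[
\lim_{N\to\infty}\limsup_{k\to\infty}\|\pi_2(\cdot|x,\theta_{N,k})-\pi_1(\cdot|x)\|=0 .
\]
\end{remark}

\section{Conclusions}

The M\&M guarantee follows from bounding the error at a state by the training loss and waiting for one visit to that state. The bound holds for every parameter value and every dataset, so it also covers early stopping and changing mixtures. As in the original result, global convergence of the optimiser is a hypothesis, and the statement concerns the transfer loss alone, without the reward objective.

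\appendix
\section*{Appendix}

\section{Network architectures}\label{app:net}

For states in $\mathbb R^d$, one hidden ReLU layer is enough for (A). The construction is due to \citet{zhang}. Given distinct states $x_1,\dots,x_r$, choose $w$ so that the numbers $z_i=w\cdot x_i$ are distinct. Label them increasingly and pick $z_0<z_1$. Let hidden unit $j$ compute $\max\{w\cdot x-z_{j-1},0\}$, for $j=1,\dots,r$. The matrix of activations on the data is triangular with positive diagonal, so a linear output layer can produce any logits there. The logits $\log(\pi_1(a|x_i)+\varepsilon)$ give the probabilities $(\pi_1(a|x_i)+\varepsilon)/(1+|\mathcal A|\varepsilon)$, which tend to $\pi_1(a|x_i)$ as $\varepsilon\to0$.

\section{Proofs}\label{app:proofs}

We restate the main result for the loss $\loss_N$ of Eq.~\eqref{eq:loss}.

\medskip\noindent
\textbf{Proposition 1.} \emph{Assume (A) and (B). Each reachable $x$ has $\rho(x)>0$, and with probability at least $1-(1-\rho(x))^n$ we have $\lim_k\pi_2(\cdot|x,\theta_{N,k})=\pi_1(\cdot|x)$ for all $N\ge n$. Almost surely, this equality holds at every reachable $x$ for all sufficiently large $N$.}

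\begin{proof}
For probability vectors $p,q$ with $q>0$, the inequality $\log u\le u-1$ gives
\begin{align*}
\dkl(p\|q)&=-2\sum_{a:\,p_a>0}p_a\log\sqrt{q_a/p_a}\\
&\ge2-2\sum_a\sqrt{p_aq_a}=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2 .
\end{align*}
So all terms of Eq.~\eqref{eq:loss} are non-negative. At least $Nf_N(x)$ of them belong to $x$. Hence, whenever $x$ is in the data,
\begin{equation}\label{eq:key}
\sum_a\Big(\sqrt{\pi_1(a|x)}-\sqrt{\pi_2(a|x,\theta)}\Big)^2\le d_x(\theta)\le\frac{\loss_N(\theta)}{(1-\alpha)f_N(x)} .
\end{equation}
Up to a positive factor and an additive constant, $\loss_N$ is the cross entropy. Thus $\loss_N(\theta_{N,k})\to\inf\loss_N$ by (B), and $\inf\loss_N=0$ by (A). By Eq.~\eqref{eq:key}, the convergence \eqref{eq:conv} holds for every $N$ from the first visit to $x$ onwards.

If $x$ is reachable, then $\pimm\ge\alpha\pi_2^0>0$ makes a summand of Eq.~\eqref{eq:path} positive for some $m$, so $\rho(x)>0$. The first $n$ trajectories all miss $x$ with probability $(1-\rho(x))^n\to0$. One null set serves for all reachable states, since each is an atom of the law of some $s_t$ and so there are only countably many.
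\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:early}]
By the strong law of large numbers, almost surely $f_N(x)\to\rho(x)>0$ for each of the countably many reachable $x$. Apply Eq.~\eqref{eq:key} to $\theta_N$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:adaptive}]
Choose $m$ with $c=(1-\bar\alpha)^m\,\mathbb P_{\pi_1}(s_{m+1}=x)>0$. Every mixture used is at least $(1-\bar\alpha)\pi_1$. By Eq.~\eqref{eq:path}, each episode therefore visits $x$ with probability at least $c$, conditionally on the past. The first $n$ episodes miss $x$ with probability at most $(1-c)^n$. After the first visit Eq.~\eqref{eq:key} applies as before, since it does not depend on how the data were collected.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:lip}]
Eq.~\eqref{eq:path} also holds with a ball in place of $x$. So, almost surely, the ball of radius $1/j$ around $x$ is eventually visited for every integer $j\ge1$. Hence an observed state $y_N$ nearest to $x$ tends to $x$. Eq.~\eqref{eq:key} gives convergence at $y_N$ as $k\to\infty$. By the triangle inequality, the upper limit of the error at $x$ is at most $2C\operatorname{dist}(x,y_N)$, which tends to zero.
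\end{proof}

\end{document}
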